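# Super-Learning of an Optimal Treatment Rule Cannot Choose the Scale of the Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal treatment rule is given by the sign of the conditional treatment effect on any scale, such as the risk difference, the log risk ratio or the log odds ratio. The blip function and weighted classification frameworks combined by the super-learner of Luedtke and van der Laan model this effect on different scales. We ask whether the data can choose the scale, and which scales are worth knowing. For a randomized trial with $p$ covariates of known distribution, an effect that is linear on some scale, and a prognosis of Hölder smoothness $s$, we determine the minimax regret up to logarithmic factors. Each of the two frameworks has regret of order $1/n$ when its model is correct. If we know only that one of the two is correct, no procedure improves on $n^{-(2s+2)/(2s+3)}$, the rate available without any scale. A known noncollapsible scale, such as the odds ratio, gives a third rate, whose exponent changes form at $s=(p-5)/4$ and $s=p/4$. For smooth nonparametric effects and an unrestricted prognosis, we obtain three exact minimax rates.

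**Keywords:** collapsibility; minimax regret; optimal treatment rule; oracle inequality; super-learning

## 1 Introduction

A randomized trial records covariates, a binary treatment and an outcome for each subject. A treatment rule assigns a treatment to each covariate value, and its regret is the amount by which its mean outcome falls short of the best possible. Most estimators of the optimal rule fit a real-valued latent function and treat when it is positive. Many latent functions give the same rule, and one of them may be simple while the others are complicated.

Luedtke and van der Laan [1] proposed placing estimators of different latent functions in one library and combining them by cross-validation, so that the analyst need not commit to a framework. In this article we ask whether any procedure can have a mean outcome as good as that of the better framework. We also ask whether frameworks built on other scales could be equally accurate.

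### 1.1 State of the art

Models for the blip function go back to Murphy [2] and Robins [3], and weighted classification to Zhao et al. [4], among others. It is known that different losses target different contrasts [5], and Liang and Yu [6] estimate rules through relative contrasts. The oracle inequality of [1] has remainder of order $\log n/n$ in the dissimilarity of the loss used for cross-validation. Its version for the mean outcome requires a condition that fails when the blip passes continuously through zero. Díaz et al. [7] and Montoya et al. [8] develop these ensembles further.

When the effect crosses zero at a nonzero slope, a correctly specified parametric plug-in rule has regret of order $1/n$; see Audibert and Tsybakov [9] and Hu et al. [10]. Maximizing the empirical mean outcome gives $n^{-2/3}$ [11]. Lecué [12] shows that $n^{-2/3}$ is also the cost of choosing between two classifiers under the margin condition alone. Under additional smoothness, Horowitz [13, 14] obtains upper and lower bounds that correspond to regret $n^{-(2s+2)/(2s+3)}$; see also Crippa [15] and Chen and Gao [16]. These lower bounds allow the regression function to vary nonparametrically near the decision boundary. They do not cover a choice between two models, each of which admits a root-$n$ estimator of the boundary.

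Gail et al. [17] identify the linear and exponential models as those whose treatment effects are unchanged by averaging over omitted covariates. For logistic and related models, Gao and Hastie [18] estimate a linear effect with error of order $c_n^2+n^{-1/2}$, where $c_n$ is the error of the nuisance estimates. The theory of nonlinear functionals [19–22] suggests the better coefficient error $n^{-4s/(4s+p)}$ when $s<p/4$. We know of no minimax regret bounds for a rough prognosis in these models.

### 1.2 The cost of the scale

The losses of [1] target exactly the collapsible scales, and each attains regret $1/n$ under a linear model. Our first main result is that the union of the models for any two distinct scales is as hard as the problem with no scale at all. Thus no super-learner satisfies an almost parametric oracle inequality in mean outcome, even when its library has two candidates, one of them is correctly specified, and the prognosis has any fixed number of derivatives.

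Our second main result is the minimax exponent for every known noncollapsible scale. For $0<s<p/4$ it is strictly larger than both Horowitz's exponent and the exponent $8s/(4s+p)$ obtained by squaring the coefficient error above. For $s=0$, knowing such a scale does not improve the exponent. Our third result extends the comparison to nonparametric latent functions.

### 1.3 Organization of article

Section 2 defines the models and treats a known collapsible scale. Section 3 concerns an unknown scale, and Section 4 a known noncollapsible scale. Section 5 treats nonparametric latent functions, and Section 6 is a discussion. Proofs are in the appendix.

## 2 Formulation of the estimation problem

### 2.1 Parameter of interest

We observe $n$ independent copies of $O=(V,A,Y)\sim P$. The covariate $V\in\mathcal V=[-1,1]^p$ has a known density $\pi$, bounded away from zero and infinity. The treatment $A\in\{0,1\}$ is a fair coin independent of $V$, and $Y\in[0,1]$. This is a special case of the two time-point problem [1, Section 7.1], so our lower bounds also apply there.

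Write
$$\mu_a(v)=E_P[Y\mid A=a,V=v],\qquad \tau=\mu_1-\mu_0,\qquad m=(\mu_0+\mu_1)/2 .$$
We call $\tau$ the blip and $m=E_P[Y\mid V=\cdot\,]$ the prognosis. The variable $D=2(2A-1)Y$ has conditional mean $\tau(V)$. The regret of a rule $d:\mathcal V\to\{0,1\}$ is
$$R_P(d)=\int|\tau|\,I\{d\ne I(\tau>0)\}\,\pi .$$
The minimax regret over a model $\mathcal M$ is $\mathcal R_n(\mathcal M)=\inf_{\hat d}\sup_{P\in\mathcal M}E_PR_P(\hat d)$. The infimum is over all estimators of the rule, possibly randomized.

### 2.2 Scales and latent functions

A *scale* is a real-analytic function $\psi$ on $(0,1)$ with $\psi'>0$. Its latent function is $f=\psi(\mu_1)-\psi(\mu_0)$, which has the sign of $\tau$. Two scales are *distinct* if neither is an affine function of the other.

We call $\psi$ *collapsible* if $1/\psi'$ is affine. Up to affine transformations, the collapsible scales are
$$\mu,\qquad \log(\mu-y_0)\ \ (y_0\le0),\qquad -\log(y_0-\mu)\ \ (y_0\ge1).$$
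The logit, probit and complementary log-log scales are noncollapsible.

**Example 1** (Squared error loss). The conditional risk of $(D-f(V))^2$ is minimized at $\tau$, the latent function of the identity scale. □

**Example 2** (Weighted log loss). Let $D'=2(2A-1)(Y-y_0)$ with $y_0\notin(0,1)$. With the constant $y_0$ as working outcome regression, the weighted log loss of [1] is
$$|D'|\log\{1+e^{-f(V)\operatorname{sgn}D'}\}.$$
Its conditional risk is minimized at $\log(E[D'_+\mid V]/E[D'_-\mid V])$. The ratio equals $(\mu_1-y_0)/(\mu_0-y_0)$ if $y_0\le0$, and $(y_0-\mu_0)/(y_0-\mu_1)$ if $y_0\ge1$. These losses therefore target all the remaining collapsible scales. □

Let $\|\cdot\|_0$ be the supremum norm. For $s>0$, let $\|\cdot\|_s$ be the Hölder norm of order $s$, defined with $\lceil s\rceil-1$ derivatives. Put $X=(1,v^\top)^\top$ and $f_\theta=\theta^\top X$. Given a constant $H$, let $\Theta$ be the compact set of $\theta$ for which $1/H\le|\nabla f_\theta|\le H$ and $f_\theta$ vanishes somewhere in $[-1/2,1/2]^p$.

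The model $\mathcal M_s(\psi)$ consists of all $P$ satisfying:

- **A1** $\mu_0$ and $\mu_1$ take values in $[1/H,1-1/H]$.
- **A2** $\psi(\mu_1)-\psi(\mu_0)=f_\theta$ for some $\theta\in\Theta$.
- **A3** $\|m\|_s\le H$.

Here $0\le s<\infty$, and A3 is no restriction when $s=0$. Throughout, $H$ is fixed and sufficiently large given the dimension, the smoothness and the scales under consideration. Statements hold for all sufficiently large $n$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $P$.

**Theorem 1.** *For every scale, $\mathcal R_n(\mathcal M_s(\psi))\gtrsim1/n$. If $\psi$ is collapsible, let $\tilde\theta$ minimize the empirical risk of the matching loss in Example 1 or 2 over a fixed closed ball containing $\Theta$. Then $I(f_{\tilde\theta}>0)$ has expected regret $\lesssim1/n$ on $\mathcal M_s(\psi)$.*

This standard fact is the benchmark for what follows.

## 3 Super-learning across scales

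**Theorem 2.** *Let $\psi_0$ and $\psi_1$ be distinct scales, and let $\rho_*=(2s+2)/(2s+3)$.*

*(a) $\mathcal R_n(\mathcal M_s(\psi_0)\cup\mathcal M_s(\psi_1))\gtrsim n^{-\rho_*}$.*

*(b) If an estimator has maximum expected regret $O(n^{-\rho'})$ on $\mathcal M_s(\psi_0)$ for some $\rho'>\rho_*$, then its maximum expected regret on $\mathcal M_s(\psi_1)$ is $\gtrsim(\log n/n)^{\rho_*}$.*

*(c) If $\psi_0$ is collapsible, a single estimator has expected regret $\lesssim1/n$ on $\mathcal M_s(\psi_0)$ and $\lesssim(\log n/n)^{\rho_*}$ on $\mathcal M_s(\psi)$ for every scale $\psi$, with a constant depending on $\psi$.*

The analyst can therefore have the parametric rate on one collapsible scale chosen in advance. Parts (b) and (c) give the exact order of the best regret then available on every other scale.

**Corollary 1.** *Let $\hat d_0$ and $\hat d_1$ be the estimators of Theorem 1 for the risk difference and the log risk ratio. Suppose that, for a constant $C$, an estimator $\hat d$ satisfies*
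$$E_PR_P(\hat d)\le C\min_{j=0,1}E_PR_P(\hat d_j)+r_n\qquad\text{for all }P\in\mathcal M_s(\mathrm{id})\cup\mathcal M_s(\log).$$
*Then $r_n\gtrsim n^{-\rho_*}$.*

Indeed, the minimum is $O(1/n)$ by Theorem 1. The corollary is consistent with the oracle inequality of [1], because a candidate that is correct on one scale need not be close to the minimizer of the other scale's risk.

The cause is visible with a single covariate $x$. A risk difference $\kappa(x+\delta)$ puts the boundary at $-\delta$. A log risk ratio $2\kappa x$ puts it at $0$ and gives $\tau=2m\tanh(\kappa x)$. The two models have the same outcome means wherever
$$m(x)=\frac{\kappa(x+\delta)}{2\tanh(\kappa x)}\approx\frac12\Big(1+\frac\delta x\Big).$$
This is an admissible prognosis outside a thin strip around the boundary. Each model obtains its fast rate by extrapolating from subjects far from the boundary, but only subjects in the strip can reveal which extrapolation is right.

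## 4 A known noncollapsible scale

Define
$$\rho=\begin{cases}\dfrac{2p+2ps+6s}{3p+2ps+4s},& s\le (p-5)/4,\\[2mm] \dfrac{2p+12s}{3p+8s},&(p-5)/4\le s\le p/4,\\[2mm] 1,& s\ge p/4.\end{cases}$$

**Theorem 3.** *For every noncollapsible scale $\psi$, every $p\ge1$ and every $s\ge0$,*
$$n^{-\rho}\lesssim\mathcal R_n(\mathcal M_s(\psi))\lesssim(\log n/n)^{\rho}.$$

Hence, when $s<p/4$, the scales of Examples 1 and 2 are the only ones on which a linear effect yields an almost parametric regret.

**Example 3** (Logistic model). Suppose the log odds ratio is linear in nine covariates and the prognosis is Lipschitz. Then $\rho=6/7$. Horowitz's exponent is $4/5$, squaring the functional estimation rate gives $8/13$, and squaring $c_n^2$ with $c_n=n^{-s/(2s+p)}$ gives $4/11$. If the prognosis is unrestricted, then $\rho=2/3$. □

For $s\le p/4$, the exponent comes from a strip width $b$ and a wavelength $\ell$ satisfying
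$$n\ell^p=b^2,\qquad nb^3\ell^{2s}(\ell\wedge b)^{2s}=1. \tag{1}$$
Informally, an oscillation of the prognosis with wavelength $\ell$ and amplitude $\ell^s$ changes the local average of $\tau/f$ by order $\ell^{2s}$, because $1/\psi'$ is curved. Varying its amplitude across the strip imitates a boundary shift of size $b\ell^s(\ell\wedge b)^s$. The oscillation can be detected only from subjects with nearly equal covariates.

After eliminating $\ell$, the left side of the second equation is the smaller of two increasing powers of $b$. Thus
$$b=\max\big\{n^{-(p-4s)/(3p+8s)},\ n^{-(p-2s)/(3p+2ps+4s)}\big\}=n^{\rho-1}.$$
In particular $n^{-1/3}\le b\le1$, and $b\to0$ if $s<p/4$.

## 5 Nonparametric latent functions

Let $\mathcal N_\beta(\psi)$ consist of all $P$ that satisfy A1 and whose latent function obeys $\|f\|_\beta\le H$ and $\operatorname{Leb}\{|f|\le t\}\le Ht$ for all $t>0$. The prognosis is unrestricted.

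**Theorem 4.** *Let $\beta>1$ and $p\ge2$, and let $\Psi$ be a finite nonempty set of distinct scales. Then*
$$\mathcal R_n\Big(\bigcup_{\psi\in\Psi}\mathcal N_\beta(\psi)\Big)\asymp\begin{cases}n^{-2\beta/(2\beta+p)}&\text{if $\Psi$ is one collapsible scale},\\ n^{-2\beta/(2\beta+p)}+n^{-2/3}&\text{if $|\Psi|\ge2$ and all its scales are collapsible},\\ n^{-2\beta/(3\beta+p-1)}&\text{if $\Psi$ contains a noncollapsible scale}.\end{cases}$$

The first rate is the plug-in rate of [9]. The last is the rate of Mammen and Tsybakov [23] for a decision boundary of smoothness $\beta$. A smooth log odds ratio therefore gives no better rate than a smooth boundary. Choosing among collapsible scales costs nothing in rate exactly when $\beta\le p$.

## 6 Discussion

Choosing between the blip and weighted classification frameworks amounts to an assumption about how the treatment effect varies with prognosis. When the effect is simple enough to be learned faster than the scale-free rate, the data cannot check this assumption accurately enough to retain that speed.

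Our lower bounds concern uniform guarantees and do not exclude faster convergence at a fixed distribution. Our upper bounds concern a single randomized decision. The estimators in Theorems 2(c) and 3 use $s$, $H$ and $\pi$ and search over a grid; we have not studied their numerical performance. Those in Theorems 1 and 4 do not use $\pi$. We leave open the logarithm in Theorem 3 and the rates for $s>0$ when $\pi$ is unknown and rough.

## Appendix

### A Preliminaries

We use three standard facts about Hölder norms on a cube:

- $\|FF'\|_s\lesssim\|F\|_s\|F'\|_0+\|F\|_0\|F'\|_s$ for any two functions $F,F'$.
- Composition with a smooth function preserves boundedness of the norm.
- If $r\le1$ and $|\partial^jF|\le ar^{-|j|}$ for $|j|\le\lceil s\rceil$, then $\|F\|_s\lesssim ar^{-s}$.

**Parametrization.** Extend the restriction of $\psi$ to $[1/H,1-1/H]$ to a smooth function on $\mathbb R$ whose derivative lies between positive constants. Define $G(t,m)$ by
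$$\psi(m+G/2)-\psi(m-G/2)=t .$$
Then $G$ is smooth and $\partial_tG\asymp1$. Hence $G=tW$, where $W(t,m)=\int_0^1\partial_tG(ut,m)\,du\asymp1$. For $m\in(1/3,2/3)$, the function $W$ is analytic near $(0,m)$ and $W(0,m)=1/\psi'(m)$.

Under A1 we have $\tau=fW(f,m)$. Under A2 it follows that
$$R_P(I(f_\vartheta>0))\lesssim|\theta-c\vartheta|^2\qquad\text{for all }\vartheta\text{ and all }c>0, \tag{2}$$
because the rule errs only in the slab $\{|f_\theta|\le\|f_{\theta-c\vartheta}\|_0\}$.

Conversely, for $f$ small and $m$ close to a point of $(1/3,2/3)$, let $P_\psi(f,m)$ be the law with Bernoulli outcomes of means $m\pm G(f,m)/2\in[1/4,3/4]$. It has latent function $f$ and prognosis $m$. Two such laws with the same prognosis have $\chi^2$ divergence, and hence Kullback–Leibler (KL) divergence, $\lesssim\int(\tau_1-\tau_0)^2$.

**Reduction to testing.** Let $x$ be the first coordinate of $v$. We will compare the latent functions
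$$f_0=\kappa_0(x+\delta),\qquad f_1=\kappa_1x, \tag{3}$$
where $\kappa_0,\kappa_1$ are small positive constants. On the slab $-2\delta/3<x<-\delta/3$ the two blips have opposite signs and magnitude $\gtrsim\delta$.

Let $\mathcal E$ be the event that $\hat d$ treats at most half of this slab. The regret is $\gtrsim\delta^2$ under $f_0$ on $\mathcal E$, and under $f_1$ off $\mathcal E$, whatever the prognosis. By Pinsker's inequality, the minimax regret is $\gtrsim\delta^2$ whenever the two laws of the sample, possibly mixed over the prognosis, have KL divergence at most $1/2$.

**Proof of Theorem 1.** For the lower bound, use $P_\psi(f_j,1/2)$ with $\kappa_0=\kappa_1$ and $\delta$ a small multiple of $n^{-1/2}$.

For the upper bound, the Hessian of the empirical risk on the ball dominates a constant times the empirical mean of $XX^\top$ in Example 1, or of $|D'|XX^\top$ in Example 2. By A1 and Hoeffding's inequality, its eigenvalues are bounded below outside an event of exponentially small probability. Strong convexity then bounds $|\tilde\theta-\theta|$ by a constant times the norm of the gradient at $\theta$. That gradient is an average of bounded centered vectors. Thus $E|\tilde\theta-\theta|^2\lesssim1/n$, and (2) applies.

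We also obtain $|\tilde\theta-\theta|\lesssim(\log n/n)^{1/2}$ with probability $1-O(1/n)$. □

### B Lower bounds

Fix a smooth $\Gamma:\mathbb R\to[0,1]$ equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For $\delta\le b\le1$, put
$$\omega(x)=\delta\{1-\Gamma(x/b)\}/x,\qquad\omega(0)=0 .$$
Then
$$x(1+\omega)=x+\delta-\delta\Gamma(x/b),\qquad|\omega|\lesssim\frac{\delta}{b+|x|},\qquad|\omega^{(j)}|\lesssim\delta b^{-1-j}. \tag{4}$$
Below, $\kappa$ and $\epsilon$ are sufficiently small constants. The constructions do not depend on $H$, which is taken large enough to accommodate them.

#### B.1 Two scales

**Proof of Theorem 2(a) and (b).** Let $W_j$ correspond to $\psi_j$. Since $\psi_0'/\psi_1'$ is analytic and nonconstant, its derivative is nonzero at some $m_*\in(1/3,2/3)$. By the implicit function theorem, the equation
$$\psi_1'(m_*)W_1(t_1,m)=(1+u)\,\psi_0'(m_*)W_0(t_0,m)$$
has a smooth solution $m=M(t_0,t_1,u)$ near the origin, with $M(0,0,0)=m_*$.

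Take $\kappa_j=\kappa\psi_j'(m_*)$ in (3), and set
$$\delta=\epsilon b^{1+s},\qquad m=M(f_0,f_1,\omega).$$
The function $m-M(f_0,f_1,0)$ is $\omega$ times a smooth function of $(f_0,f_1,\omega)$. By (4), its derivatives of order $j$ are $\lesssim b^{s-j}$. Hence $\|m\|_s\lesssim1$, and $P_j=P_{\psi_j}(f_j,m)$ belongs to $\mathcal M_s(\psi_j)$.

By the defining equation and (4),
$$\tau_1-\tau_0=\kappa_0W_0(f_0,m)\{x(1+\omega)-x-\delta\}=-\kappa_0W_0(f_0,m)\,\delta\,\Gamma(x/b).$$
Thus $\chi^2(P_1,P_0)\lesssim\delta^2b\lesssim b^{2s+3}$. Taking $b^{2s+3}=c/n$ with $c$ small proves (a).

For (b), we change measure as in Brown and Low [24]. Take $b^{2s+3}=c\log n/n$, so that $1+\chi^2(P_1^n,P_0^n)\le n^{Cc}$. The hypothesis gives $P_0^n(\mathcal E)\lesssim n^{-\rho'}/\delta^2\lesssim n^{\rho_*-\rho'}$. By the Cauchy–Schwarz inequality,
$$P_1^n(\mathcal E)^2\le n^{Cc}P_0^n(\mathcal E)\to0$$
if $c$ is small. The expected regret under $P_1$ is therefore $\gtrsim\delta^2\asymp(\log n/n)^{\rho_*}$. □

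#### B.2 One noncollapsible scale

We use a random oscillating perturbation, as in Birgé and Massart [20]. The divergence is bounded through connected components of the design, a device used by Shen et al. [25].

**Proof of the lower bound in Theorem 3.** Theorem 1 covers $s\ge p/4$, so let $s<p/4$. Take $b,\ell$ from (1), put $\kappa_0=\kappa_1=\kappa$, and set
$$\delta=\epsilon^3b\,\ell^s(\ell\wedge b)^s .$$
Then $n\delta^2b=\epsilon^6$ and $\delta^2\asymp n^{-\rho}$. Constants in the rest of this proof do not depend on $\epsilon$.

*The priors.* Choose $m_*\in(1/3,2/3)$ with $(1/\psi')''(m_*)\ne0$. Let $\Lambda$ be smooth and supported in $(-1,1)^p$, with $\sum_{z\in\mathbb Z^p}\Lambda(y-z)^2=1$. With independent fair signs $\sigma_z$, put $Z(y)=\sum_z\sigma_z\Lambda(y-z)$. This field is symmetric, has variance one, and is bounded together with each of its derivatives. Define
$$\Phi(t,r,y)=E\,W(t,m_*+\sqrt r\,Z(y))=\sum_{j\ge0}\frac{\partial_m^{2j}W(t,m_*)}{(2j)!}\,E[Z(y)^{2j}]\,r^j .$$
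The series extends $\Phi$ smoothly to a neighborhood of $t=r=0$, periodically in $y$. Moreover, $\partial_r\Phi(0,0,y)=(1/\psi')''(m_*)/2\ne0$.

By the implicit function theorem, for small $(t_0,t_1,u,r)$ the equation
$$\Phi(t_1,r',y)=(1+u)\Phi(t_0,r,y) \tag{5}$$
has a smooth solution $r'$, periodic in $y$. It equals $r$ when $u=0$ and $t_0=t_1$. Therefore
$$r'=r+uF_1+(t_0-t_1)F_2, \tag{6}$$
where $F_1,F_2$ are smooth functions of $(t_0,t_1,u,r,y)$, periodic in $y$.

Let $a_0=\epsilon\ell^s$, and let $a_1(v)^2$ be the value of $r'$ at $(f_0,f_1,\omega,a_0^2,v/\ell)$. By (4) and (6),
$$|a_1^2-a_0^2|\lesssim\frac\delta{b+|x|},\qquad|\partial^j(a_1^2-a_0^2)|\lesssim\frac\delta b(\ell\wedge b)^{-|j|}. \tag{7}$$
Since $\delta/b\le\epsilon a_0^2$, the positive square root $a_1$ is well defined. Writing $a_1=a_0\{1+(a_1^2-a_0^2)/a_0^2\}^{1/2}$ gives
$$|\partial^j(a_1-a_0)|\lesssim\frac{\delta}{ba_0}(\ell\wedge b)^{-|j|}=\epsilon^2(\ell\wedge b)^{s-|j|}.$$
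Hence the functions $m_j(v)=m_*+a_jZ(v/\ell)$, $j=0,1$, are close to $m_*$ and satisfy $\|m_j\|_s\lesssim1$. For every realization of the signs, $P_\psi(f_j,m_j)\in\mathcal M_s(\psi)$.

*Single subjects.* Under hypothesis $j$, the prior mean of the prognosis is $m_*$ and that of the blip is $f_j\Phi(f_j,a_j^2,v/\ell)$. By (4) and (5), the two mean blips differ by $\kappa\delta\Gamma(x/b)\Phi(f_0,a_0^2,v/\ell)$.

Condition on $(V_i,A_i)_{i\le n}$, whose law is the same under both hypotheses. Write the success probability of $Y_i$ as $\bar\mu_{j,i}+\xi_{j,i}$, where $\bar\mu_{j,i}$ is its prior mean. Put $u_i=\delta/(b+|x_i|)$. By (7) and the Lipschitz property of $G$,
$$|\bar\mu_{1,i}-\bar\mu_{0,i}|\lesssim\delta I(|x_i|\le b),\qquad|\xi_{j,i}|\lesssim a_0,\qquad a_0|\xi_{1,i}-\xi_{0,i}|\lesssim u_i . \tag{8}$$

*Components.* Join $i$ and $i'$ when $|V_i-V_{i'}|_\infty<2\ell$. Different components involve disjoint sets of signs, so their outcomes are independent under each mixture and their KL divergences add. By (8), a singleton contributes $\lesssim\delta^2I(|x_i|\le b)$.

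On a component $\mathcal C$ of size $q\ge2$, an outcome vector has probability
$$E\prod_{i\in\mathcal C}(\alpha_{j,i}\pm\xi_{j,i})\ge4^{-q},$$
where $\alpha_{j,i}$ is $\bar\mu_{j,i}$ or $1-\bar\mu_{j,i}$. Expand the product. Terms containing exactly one $\xi$ have mean zero. In every other term, pass from $j=0$ to $j=1$ one factor at a time. A change in $\xi_{j,i}$ is always multiplied by another $\xi$. So (8) shows that the probability changes by at most $C^q\sum_{i\in\mathcal C}u_i$. The $\chi^2$ divergence on $\mathcal C$ is therefore at most $C_1^q\sum_{i\in\mathcal C}u_i^2$.

Let $q_1$ be the size of the component containing subject 1. Counting spanning trees by Cayley's formula gives, for $q\ge2$,
$$\Pr(q_1=q\mid V_1)\le\binom{n-1}{q-1}q^{q-2}(C\ell^p)^{q-1}\le(C_2n\ell^p)^{q-1}.$$
Since $n\ell^p=b^2\to0$, we have $E[C_1^{q_1}I(q_1\ge2)\mid V_1]\lesssim b^2$. Also $Eu_1^2\lesssim\delta^2/b$. The KL divergence between the two mixtures is thus
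$$\lesssim n\delta^2b+n(\delta^2/b)\,b^2=2\epsilon^6 .$$
For small $\epsilon$, the reduction to testing gives regret $\gtrsim\delta^2$. □

### C Upper bounds

#### C.1 Two tools

**Medians of blocks** [26]. Suppose each of polynomially many real quantities has an unbiased estimator based on at most $3N$ observations. Compute it on $C\log n$ disjoint blocks and take the median, so that $N\asymp n/\log n$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/n$ every error is at most twice the corresponding one-block standard deviation. We work on such events, whose complements add $O(1/n)$ to the regret.

In particular, $N^{-1}\sum_ig(V_i)D_i/\pi(V_i)$ is unbiased for $\int g\tau$ and has variance $\lesssim\|g\|_{L^2}^2/N$.

**Integrals over a strip.** Let $\zeta\ge0$ be smooth, equal to one on $[-3/4,3/4]^p$, and supported in the interior of $\mathcal V'=[-7/8,7/8]^p$. Let $k$ be smooth and supported in $[-1,1]$, with $\int k=1$ and $\int t^jk(t)\,dt=0$ for $1\le j\le\lceil s\rceil$. If $s=0$, take $k\ge0$. For $\vartheta\in\Theta$, define the vector-valued function
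$$\phi_\vartheta=\zeta X\,b^{-1}k(f_\vartheta/b).$$
Then $\|\phi_\vartheta\|_{L^2}^2\lesssim1/b$ and $\|\phi_\vartheta f_\vartheta\|_{L^2}^2\lesssim b$.

**Lemma 1.** *The following hold uniformly in $\vartheta\in\Theta$, with norms taken on $\mathcal V'$.*

*(a) For every function $e$, $\ |\int\phi_\vartheta f_\vartheta e|\lesssim b\min(\|e\|_0,\,b^s\|e\|_s)$.*

*(b) If $w\asymp1$ and $\|w\|_s\lesssim1$, then $|\int\phi_\vartheta f_\eta w|\lesssim|\eta|$ for all $\eta$. If also $\eta\perp\vartheta$ and $b$ is sufficiently small, then $|\int\phi_\vartheta f_\eta w|\gtrsim|\eta|$.*

**Proof.** For a function $g$, let $F_g(t)=|\nabla f_\vartheta|^{-1}\int_{\{f_\vartheta=t\}}\zeta g$, using surface measure, or counting measure if $p=1$. The hyperplanes are translates of one another, so $\|F_g\|_s\lesssim\|g\|_s$ and $\|F_g\|_0\lesssim\|g\|_0$.

The integral in (a) equals $b\int tk(t)F_{Xe}(bt)\,dt$, which gives the first bound. For $s>0$, subtracting the Taylor polynomial of $F_{Xe}$ of degree $\lceil s\rceil-1$ gives the second.

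The upper bound in (b) follows from $\int|\phi_\vartheta|\lesssim1$. For the lower bound, take $|\eta|=1$ and note that
$$\eta^\top\int\phi_\vartheta f_\eta w=\int k(t)F_{f_\eta^2w}(bt)\,dt .$$
An affine function vanishing on a relatively open part of $\{f_\vartheta=0\}$ is a multiple of $f_\vartheta$. Hence $F_{f_\eta^2}(0)>0$. By continuity and compactness, $F_{f_\eta^2}(t)\gtrsim1$ uniformly for small $|t|$, and so $F_{f_\eta^2w}(t)\gtrsim1$. If $s=0$, the claim follows because $k\ge0$. If $s>0$, the integral equals $F_{f_\eta^2w}(0)+O(b^{s\wedge1})$. □

Let $\Theta_n\subset\Theta$ be a $1/n$-net of polynomial size.

#### C.2 An unknown scale

The first step is an estimating equation version of Horowitz's smoothed estimator [13].

**Proof of Theorem 2(c).** Take $b=N^{-1/(2s+3)}$ and $\delta=b^{1+s}=(Nb)^{-1/2}$. Estimate $S(\vartheta)=\int\phi_\vartheta\tau$ with error $\lesssim\delta$ for all $\vartheta\in\Theta_n$, and let $\hat\theta$ minimize $|\hat S|$.

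On any scale, $\tau=f_\theta w$ with $w=W(f_\theta,m)\asymp1$ and $\|w\|_s\lesssim1$. By Lemma 1, $|S|\lesssim\delta$ at the net point nearest to $\theta$. Therefore $|S(\hat\theta)|\lesssim\delta$. Write $\theta=c\hat\theta+\eta$ with $\eta\perp\hat\theta$. Since $|c|\lesssim1$, the lemma gives
$$|\eta|\lesssim|S(\hat\theta)|+|c|b^{1+s}\lesssim\delta .$$
In particular $|c|\gtrsim1$.

The number $\hat\theta^\top\int X\tau=c\int wf_{\hat\theta}^2+O(\delta)$ has the sign of $c$ and is bounded away from zero. Estimate $\int X\tau$ with error $\lesssim N^{-1/2}$, and reverse the sign of $\hat\theta$ if the resulting estimate of this number is negative. The unit vectors along $\hat\theta$ and $\theta$ are then within $O(\delta)$ of each other.

Let $\tilde\theta$ be the estimator of Theorem 1 for $\psi_0$. Use its rule if $\tilde\theta\ne0$ and its unit vector is within $C_0\delta$ of that of $\hat\theta$. Otherwise use the rule of $\hat\theta$. On every scale the regret is $\lesssim\delta^2\asymp(\log n/n)^{\rho_*}$ by (2). On $\mathcal M_s(\psi_0)$, for $C_0$ large, $\tilde\theta$ is used with probability $1-O(1/n)$, so the expected regret is $\lesssim1/n$. □

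#### C.3 A known noncollapsible scale

We correct the strip integral by quadratic and cubic terms, in the spirit of [19, 21, 22]. To use both parts of the minimum in Lemma 1(a), we control the remainder in two norms.

**Proof of the upper bound in Theorem 3.** Theorem 2(c) covers $s=0$. Inclusion of Hölder spaces reduces $s>p/4$ to $s=p/4$. So let $0<s\le p/4$. Take $b,\ell$ from (1) with $N$ in place of $n$, and put
$$\delta=(Nb)^{-1/2}=b\,\ell^s(\ell\wedge b)^s,\qquad\lambda=(b/N)^{1/p},\qquad h=N^{-1/(2s+p)} .$$
These satisfy
$$\lambda\le h,\qquad\lambda^2h\le\ell^2,\qquad h^2\le\ell. \tag{9}$$
The first inequality follows from $b\le1$. The second is equivalent to $h^p\le b^2$, and $h^p\le N^{-2/3}\le b^2$. For the third, $1\le Nb^3\ell^{4s}\le N^2\ell^{p+4s}$ gives $\ell\ge N^{-2/(p+4s)}\ge h^2$.

*A pilot estimate.* Let $K_r(v)=r^{-p}\prod_ik(v_i/r)$ and $\mathcal V''=[-15/16,15/16]^p$. On half the data, estimate $K_h*m$ by medians of blocks at the points of a grid of mesh $h^{s\vee1}$ in $\mathcal V''$. Both the estimation error and $|K_h*m-m|$ are $\lesssim h^s$ there.

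Choose $\hat m$ with $\|\hat m\|_s\le H$ that minimizes, up to $h^s$, the largest distance to these estimates. Then $\Delta=m-\hat m$ satisfies $\|\Delta\|_s\le2H$, and $|\Delta|\lesssim h^s$ on $\mathcal V''$. We condition on this half of the data.

*An approximation.* Taylor's formula gives $W(f_\vartheta,m)=\sum_{j=0}^4c_j\Delta^j$. The coefficients $c_j=\partial_m^jW(f_\vartheta,\hat m)/j!$ are known for $j\le3$, and $c_4$ comes from the integral remainder. All five have bounded Hölder norm. With $\Delta_r=K_r*\Delta$ on $\mathcal V'$, set
$$\widetilde W_\vartheta=c_0+c_1\Delta+c_2(2\Delta\Delta_\ell-\Delta_\ell^2)+c_3(3\Delta\Delta_\lambda^2-2\Delta_\lambda^3).$$
The error is
$$e=W(f_\vartheta,m)-\widetilde W_\vartheta=c_2(\Delta-\Delta_\ell)^2+c_3(\Delta-\Delta_\lambda)^2(\Delta+2\Delta_\lambda)+c_4\Delta^4 .$$
On $\mathcal V'$ we have $\|\Delta-\Delta_r\|_0\lesssim r^s$, $\|\Delta_r\|_0\lesssim h^s$ and $\|\Delta_r\|_s\lesssim1$. The product inequality and (9) give
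$$\|e\|_0\lesssim\ell^{2s}+\lambda^{2s}h^s+h^{4s}\lesssim\ell^{2s},\qquad\|e\|_s\lesssim\ell^s+h^{2s}\lesssim\ell^s. \tag{10}$$

*Unbiased estimation.* We claim that, for known $g$ supported in $\mathcal V'$, the integral $\int g\widetilde W_\vartheta$ has an unbiased estimator from $3N$ observations with variance
$$\lesssim\|g\|_{L^2}^2/(Nb^2). \tag{11}$$
Let $\nu$ be the signed measure placing mass $\{Y_i-\hat m(V_i)\}/\{N\pi(V_i)\}$ at each of $N$ sampled covariates. Its mean has density $\Delta$. For a fixed function $F$,
$$\operatorname{Var}\Big(\int F\,d\nu\Big)\lesssim\frac{\|F\|_{L^2}^2}N,\qquad E\big[(K_r*\nu)(v)^2\big]\lesssim1+\frac1{Nr^p}.$$
By Young's inequality, the first bound also holds with $K_r*\nu$ in place of $\nu$.

In each monomial of $\widetilde W_\vartheta$, replace $\Delta$ by $\nu$ and $\Delta_r$ by $K_r*\nu$, using an independent copy of $\nu$ for each factor. At most one factor is unsmoothed, so the resulting integral is well defined and unbiased.

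Now replace the factors by their means one at a time, starting with the unsmoothed factor if there is one. Each increment integrates an independent function against a centered copy of $\nu$ or $K_r*\nu$. For a monomial of degree $j$, its second moment is therefore
$$\lesssim\|g\|_{L^2}^2N^{-1}\{1+(Nr^p)^{-1}\}^{j-1}.$$
Since $N\ell^p=b^2$ and $N\lambda^p=b$, this proves (11).

*The estimator.* Define
$$S(\vartheta)=\int\phi_\vartheta\{\tau-f_\vartheta W(f_\vartheta,m)\},\qquad T(\vartheta)=\int\zeta X\{\tau-f_\vartheta W(f_\vartheta,m)\}.$$
Replace $W$ by $\widetilde W_\vartheta$ and estimate by medians of blocks. By (10), (11) and Lemma 1(a), uniformly on $\Theta_n$,
$$|\hat S-S|\lesssim(Nb)^{-1/2}+b\min(\ell^{2s},b^s\ell^s)=2\delta,\qquad|\hat T-T|\lesssim\gamma:=\delta b^{-1/2}+\ell^{2s}.$$
Here $\gamma\to0$. Also $\gamma b^{1+s}\lesssim\delta$, because $b\ell\le\ell\wedge b$. Let $\hat\theta$ minimize $|\hat S|/\delta+|\hat T|/\gamma$ over $\Theta_n$.

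The expression in braces equals $wf_{\theta-\vartheta}$, where
$$w=\int_0^1\partial_tG(f_\vartheta+uf_{\theta-\vartheta},m)\,du$$
satisfies $w\asymp1$ and $\|w\|_s\lesssim1$. So $S$ and $T$ are $O(1/n)$ at the net point nearest to $\theta$. It follows that $|S(\hat\theta)|\lesssim\delta$ and $|T(\hat\theta)|\lesssim\gamma$. Since $\int\zeta XX^\top w$ is uniformly positive definite, $|\theta-\hat\theta|\lesssim\gamma$.

If $s=p/4$, then $b=1$ and $\gamma\asymp N^{-1/2}$, and (2) finishes the proof. Otherwise $b\to0$. Write $\theta-\hat\theta=c\hat\theta+\eta$ with $\eta\perp\hat\theta$, so that $|c|\lesssim\gamma$. Lemma 1 gives
$$|\eta|\lesssim|S(\hat\theta)|+|c|b^{1+s}\lesssim\delta .$$
As $1+c>0$, inequality (2) bounds the regret by a constant times $\delta^2=N^{-\rho}$. □

### D Proof of Theorem 4

#### D.1 Upper bounds

We use two results on binary classification with a regression function $\eta$ satisfying $\Pr(|\eta(V)-1/2|\le t)\lesssim t$.

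1. If $\|\eta\|_\beta\lesssim1$ and the covariate density on $\mathcal V$ is bounded away from zero and infinity, some classifier has expected excess risk $\lesssim n^{-2\beta/(2\beta+p)}$ [9, Theorem 3.3].
2. Empirical risk minimization over $J\ge2$ fixed classifiers has expected excess risk $\lesssim r_*+(\log J/n)^{2/3}$, where $r_*$ is their smallest excess risk [12].

A label drawn with success probability $1/2+D/4$ has regression function $1/2+\tau/4$, and its excess risk is half the regret. Thus result 2 applies to regret on every scale, and result 1 handles the identity scale.

For the other collapsible scales, retain each subject with probability $|Y-y_0|/(1+|y_0|)$ and assign the label $I(D'>0)$. The retained data have covariate density proportional to $\pi|m-y_0|$ and regression function $e^f/(1+e^f)$. Their number is $\gtrsim n$ except with exponentially small probability, and their excess risk is comparable to the regret. So result 1 applies again.

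For several collapsible scales, fit each on half the data and apply result 2 on the other half.

For arbitrary scales, we build a finite library by multiscale coding in the manner of Kolmogorov and Tikhomirov [27]. For each dyadic cube $Q$ of side $r$, fix a maximal $r^\beta$-separated set of polynomials of degree less than $\beta$, in the supremum norm on $Q$. By Taylor's formula, some member $g_Q$ is within $C_1r^\beta$ of $f$ on $Q$.

Fix a dyadic $h$. Starting from $\mathcal V$, record $g_Q$, and subdivide $Q$ if $r>h$ and $\inf_Q|g_Q|\le C_1r^\beta$. Use the rule $I(g_Q>0)$ on each terminal cube. It errs only where $|f|\le C_1h^\beta$, so its regret is $\lesssim h^{2\beta}$.

Since $f$ is Lipschitz, a subdivided cube of side $r$ lies in $\{|f|\le Cr\}$. There are therefore $\lesssim r^{1-p}$ such cubes, and $\lesssim h^{1-p}$ cubes are visited in total. The root polynomial has boundedly many possible values. By a volume argument, so does each other polynomial given its parent. The records thus define a library with $\log J\lesssim h^{1-p}$. Result 2 gives regret $\lesssim h^{2\beta}+(h^{1-p}/n)^{2/3}$, and we take $h\asymp n^{-1/(3\beta+p-1)}$.

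#### D.2 Lower bounds

The bound $n^{-2/3}$ for two scales follows from Appendix B.1 with $s=0$, since the laws constructed there belong to $\mathcal N_\beta(\psi_j)$.

For the other bounds, take $L\asymp h^{1-p}$ disjoint cubes of side $2h$ in $\mathcal V$, centered at points $z_j$ of $\{x=0\}$. Put
$$\delta=h^\beta,\qquad B_\sigma(v)=\sum_{j=1}^L\sigma_j\prod_{i=1}^p\Gamma\Big(\frac{v_i-z_{j,i}}h\Big),\qquad f_\sigma=\kappa(x+\delta B_\sigma),\qquad\sigma\in\{0,1\}^L .$$
For small $h$ we have $\|f_\sigma\|_\beta\lesssim1$ and $\partial_xf_\sigma\ge\kappa/2$, so these latent functions are admissible.

Changing $\sigma_j$ reverses the optimal treatment on a box of volume $\asymp\delta h^{p-1}$ where $|f_\sigma|\gtrsim\delta$. Assouad's lemma [28, Section 2.7] therefore gives regret $\gtrsim\delta^2$ if the sample laws for neighboring $\sigma$ are within total variation distance $1/2$. With $m=1/2$, their KL divergence is $\lesssim n\delta^2h^p$. This proves the bound $n^{-2\beta/(2\beta+p)}$.

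Now let $\psi$ be noncollapsible. Define $m_*$ and $\Phi$ as in Appendix B.2, with $Z$ a single fair sign. Let $b=\delta/\epsilon^3$, so that $|\omega|\lesssim\epsilon^3$. By (5) and (6), there is a function $r_\sigma=\epsilon^2+O(\epsilon^3+\delta)>0$ with
$$\Phi(f_\sigma,r_\sigma)=(1+\omega B_\sigma)^{-1}\Phi(\kappa x,\epsilon^2).$$
Take the prognosis $m_*\pm\sqrt{r_\sigma}$, with independent fair signs on the cells of a fine grid. For fixed $n$, the probability that two covariates share a cell tends to zero with the mesh. The mixture law of the sample thus approaches, in total variation, the product law with prognosis $m_*$ and blip $f_\sigma\Phi(f_\sigma,r_\sigma)$.

For $|x|\ge b$, this blip equals $\kappa x\,\Phi(\kappa x,\epsilon^2)$, which does not involve $\sigma$. For $|x|<b$, it is $O(b)$ and depends on $\sigma_j$ only in the $j$th cube. Neighboring product laws therefore have KL divergence $\lesssim nb^3h^{p-1}\asymp nh^{3\beta+p-1}$. Taking $h$ to be a small multiple of $n^{-1/(3\beta+p-1)}$ completes the proof. □
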